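\documentclass[12pt]{article}

\usepackage{latexsym,enumerate,amsmath,amssymb}
\newtheorem{Prop}{Proposition}
\newtheorem{Theo}{Theorem}
\newtheorem{Lemm}{Lemma}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\head}[1]{\vspace{3mm}\noindent{\it #1}\par\nopagebreak}
\newcommand{\fin}{\hfill$\Box$\vspace{3mm}}

\title{Supervised classification for continuous strong Markov functional models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised classification of curves is considered when each population is a real-valued strong Markov process with continuous paths and arbitrary transition laws. Exchanging the continuations of $n$ training curves wherever they meet gives an explicit estimator of their law, with no tuning parameter. It is shown that this estimator recovers the joint distribution of any $K$ events $\{X(t_k)>\theta_k\}$ with total variation error at most $C\sqrt{K/n}\,\log(2n)$, where $C$ is universal.

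As a consequence, strong Markov curves with $\alpha$-H\"older paths behave like data of dimension $d=1+1/\alpha$. When the regression function is $\beta$-H\"older with a square integrable local constant, the minimax excess risk is $n^{-\beta/(2\beta+d)}$ up to logarithms, and one adaptive plug-in rule attains it. For $\alpha<1$, the minimax Wasserstein rate on path space is $n^{-1/d}$ up to logarithms. Under the simple Markov property the classification rate is no better than logarithmic.
\end{abstract}

\section{Introduction}

\head{The problem and some notation}

A random curve $X$ in $C[0,1]$, with the supremum norm $\|\cdot\|$, carries a label $Y\in\{0,1\}$. Write $\mu_i$ for the law of $X$ given $Y=i$ and $\eta(x)=\E(Y|X=x)$. The error $L(g)=\PP\{g(X)\ne Y\}$ of a classifier $g$ is smallest for the Bayes rule $\I_{\{\eta>1/2\}}$, whose error is denoted by $L^*$. The question is how fast the excess risk $\E L(g_n)-L^*$ can vanish when $g_n$ is built from $n$ independent, completely observed copies of $(X,Y)$.

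For $0<\alpha\le1$ we put
$$
\|x\|_\alpha=\|x\|+\sup_{s\ne t}\frac{|x(t)-x(s)|}{|t-s|^\alpha},\qquad d=1+\frac1\alpha .
$$
The total variation distance is $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $W_1$ is the Wasserstein distance for the cost $\|x-z\|$. The letters $c,C$ denote positive constants which may change from line to line.

\head{Rates for functional data. Three kinds of results}

\begin{itemize}
\item[(a)] {\it Without a model the rates are logarithmic.} If the curves lie in a ball of $\|\cdot\|_\alpha$ and $\eta$ is $\beta$-H\"older, the minimax excess risk is of order $(\log n)^{-\alpha\beta}$ (Meister, 2016, Ths.~4.1 and 4.2). Similarly, no measure with $n$ atoms is closer in $W_1$ to the Wiener measure than $c(\log n)^{-1/2}$ (see Dereich {\it et al.}, 2003).

\item[(b)] {\it An explicit likelihood ratio gives polynomial rates.} Ba\'{\i}llo, Cuesta-Albertos and Cuevas (2010) considered Gaussian populations with triangular covariances $u(\min(s,t))\,v(\max(s,t))$. By estimating the functions in the formula for $d\mu_0/d\mu_1$ they obtained the rate $n^{-1/6}$ for a random starting point and $n^{-1/10}$ for a fixed one. Later work treats the white noise model (Gadat {\it et al.}, 2020), Ornstein--Uhlenbeck processes (Meng and Rei\ss, 2026) and diffusions with smooth drifts (Denis {\it et al.}, 2024; Ella-Mintsa, 2026; Zhao {\it et al.}, 2026). These results rest on Girsanov's formula and on the regularity of the coefficients.

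\item[(c)] {\it In discrete time the Markov property is not enough.} All the models in (b) are Markov, and Markov structure has been proposed for other problems with functional data (Delaigle and Hall, 2016; Naepels and Panaretos, 2026). For chains of fixed length with Lipschitz kernels it improves Wasserstein rates (Backhoff {\it et al.}, 2022, Th.~6.1). Without quantitative continuity of the kernels the improvement is lost (Bartl and Eckstein, 2025, Sec.~4).
\end{itemize}

\head{Aims and organization}

The aim of this work is to show that the gap between (a) and (b) is already produced by one qualitative feature of the triangular family: its members are real-valued, continuous and strong Markov. Gaussianity, a stochastic differential equation and regularity of the transition laws can all be dropped.

Section \ref{S2} constructs an estimator for the law of any such process and gives the main result, Theorem \ref{Tmain}, together with its consequence for $W_1$. Section \ref{S3} derives the plug-in rules and shows that their rates are optimal up to logarithms. It also shows that the word ``strong'' cannot be omitted. The longer proofs are in the Appendix.

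Several ingredients are classical. Exchanging paths at a meeting time is the device of Karlin and McGregor (1959). The operation of making a measure Markov at given times is studied by Boubel and Juillet (2022) and Pitcho (2026). Pooling trajectories at the common states of a finite chain is known to reduce variance (Gr\"unew\"alder and Obermayer, 2011; Cheikhi and Russo, 2023). Our proof also uses the stirring construction of the exclusion process (Liggett, 1985) and coalescing walks with their dual boundaries (Arratia, 1979). To our knowledge, the distribution-free bound and the resulting rates are new.

\section{Estimating the law of a strong Markov curve}\label{S2}

\subsection{The family of models}

Let $\mathcal M$ be the set of laws on $C[0,1]$ with the following property. There is a Borel kernel $Q_{t,a}$ such that, for every stopping time $\tau\le1$ of the natural (uncompleted) filtration, the conditional law of $X((\tau+\cdot)\wedge1)$ given $\tau$ and $X(\cdot\wedge\tau)$ is $Q_{\tau,X(\tau)}$. Time homogeneity is not required, and the initial law is arbitrary.

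A Gaussian process with mean $m$ and triangular covariance, where $m,u,v$ are continuous and $v>0$, has the law of $m+v\,W(u/v)$ for a Brownian motion $W$. Hence it belongs to $\mathcal M$. So do the one-dimensional diffusions, including the reflected, sticky and absorbed ones. The family is also stable under $x(t)\mapsto f(t,x(t))$ whenever $f$ is continuous and strictly increasing in its second argument. In particular its members need not be semimartingales.

\subsection{The spliced empirical measure}

Let $X_1,\dots,X_n$ be independent with law $\mu\in\mathcal M$. Let $Z_1(t)\le\dots\le Z_n(t)$ be their ordered values at time $t$. The ordered curves $Z=(Z_1,\dots,Z_n)$ retain the picture of the sample, but forget which curve continues which after a meeting. We define the {\it spliced empirical measure} by
$$
\hat\mu_n=\Law(X_1\,|\,Z).
$$
By symmetry it is the conditional expectation of the empirical measure given $Z$, and so $\E\hat\mu_n=\mu$. We now show that it can be computed without knowing $\mu$, by a finite product of matrices, although the curves may meet infinitely often.

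Let $\mathcal C(t)=\{j: Z_j(t)=Z_{j+1}(t)\}$ be the set of contacts at time $t$. Let $\mathfrak S(t)$ be the group generated by the transpositions $(j,j+1)$, $j\in\mathcal C(t)$. Call a closed interval {\it simple} if it contains a point $s$ such that $\mathcal C(t)\subset\mathcal C(s)$ for all $t$ in the interval. By continuity, all sufficiently short intervals containing a given point are simple.

Fix a finite set $T\subset[0,1]$. Cut $[0,1]$ at the points of $T$ and keep bisecting the intervals that are not simple. This stops, since otherwise there would be nested non-simple intervals shrinking to a point. Then cut each final interval at its first point $s$ with the above property. We get a partition $0=s_0<\dots<s_\ell=1$ containing $T$ such that
\begin{equation}\label{dom}
\mbox{each $[s_{l-1},s_l]$ has an endpoint $s$ with $\mathcal C(t)\subset\mathcal C(s)$ on the whole interval.}
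\end{equation}

\begin{Prop}\label{Psplice}
Given $Z$, let $g_0$ be a uniform permutation of $\{1,\dots,n\}$ and let $g_l$ be uniform on $\mathfrak S(s_l)$, $1\le l\le\ell$, all independent. Put $\rho_l=g_l\cdots g_0$. Then the conditional law of $(X_i(t))_{i\le n,\,t\in T}$ given $Z$ is that of $(Z_{\rho_l(i)}(s_l))_{i\le n,\,s_l\in T}$.
\end{Prop}

\noindent{\sc Proof:}
Let $\tau\le 1$ be a stopping time of $(X_1,\dots,X_n)$. When the other curves are frozen, it is a stopping time of $X_1$. So redrawing the future of $X_1$ from $Q_{\tau,X_1(\tau)}$ preserves the law $\mu^{\otimes n}$. By Galmarino's test (Revuz and Yor, 1999, Ch.~I, \S4), it changes neither $\tau$ nor the stopped curves. Repeating this for each curve shows that the futures are conditionally independent, with laws $Q_{\tau,X_i(\tau)}$. Therefore $\mu^{\otimes n}$ is preserved by {\it splicing at $\tau$}, that is, by permuting uniformly at random the futures of the curves that coincide at $\tau$. Splicing does not change $Z$.

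Each $s_l$ is one of the times
$$
\tau_{q,A}=\inf\{t\ge q: A\subset\mathcal C(t)\}\wedge1 ,
$$
where $A\subset\{1,\dots,n-1\}$ and $q$ ranges over a countable set determined by $T$. These are stopping times and functions of $Z$. Enumerate them, relabel the sample uniformly at random, and splice at the first $k$ of them. The result $X^{(k)}$ has the same joint law with $Z$ as the original sample. By dominated convergence it suffices to prove that, for a fixed sample and all large $k$, the values of $X^{(k)}$ on $T$ have the stated law.

For large $k$ all the $s_l$ are splicing times. A splicing replaces the matching between incoming and outgoing pieces by a uniform one, so the order of the splicings is irrelevant. Condition on those made at times other than the $s_l$. On $[s_{l-1},s_l]$ we then have $n$ continuous pieces. Ranking their left and right ends, with ties broken arbitrarily, defines a permutation $h_l$. If $s$ is the endpoint in (\ref{dom}), no piece can cross a gap $j\notin\mathcal C(s)$, and thus $h_l\in\mathfrak S(s)$. The ranks at $s_l$ are given by $g_lh_l\cdots g_1h_1g_0$. Absorb each $h_l$ into $g_l$ or $g_{l-1}$, according to $s$. The new factors are still independent and uniform. The ranks at $s_l$ change only by an element of $\mathfrak S(s_l)$, which does not affect the values.
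\fin

Let $\Pi(t)$ be the $n\times n$ matrix that averages over each block of tied ranks at time $t$. Given Borel sets $U_t$, $t\in T$, let $\Lambda_l$ be diagonal with entries $\I_{\{Z_j(s_l)\in U_{s_l}\}}$ if $s_l\in T$, and the identity otherwise. Proposition \ref{Psplice} gives
\begin{equation}\label{formula}
\hat\mu_n\{x: x(t)\in U_t,\ t\in T\}=\frac1n\,{\bf 1}'\Lambda_0\,\Pi(s_1)\Lambda_1\cdots\Pi(s_\ell)\Lambda_\ell\,{\bf 1}.
\end{equation}
In words, a draw from $\hat\mu_n$ starts on a random training curve and chooses at random among the available continuations at every meeting.

\subsection{A distribution-free bound}

A {\it threshold} is a pair $(t,\theta)\in[0,1]\times\mathbb R$. A set $\Theta$ of $K\ge1$ thresholds assigns to each curve the {\it word}
$$
\xi_\Theta(x)=\big(\I_{\{x(t)>\theta\}}\big)_{(t,\theta)\in\Theta}\in\{0,1\}^K .
$$
The level sets of $\xi_\Theta$ are the {\it cells} of $\Theta$. Let $\TV_\Theta(\mu,\nu)$ be the total variation distance between the laws of $\xi_\Theta$ under $\mu$ and $\nu$. There may be $2^K$ equally likely cells, and then the ordinary empirical measure needs exponentially many curves.

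\begin{Theo}\label{Tmain}
There is a universal constant $C$ such that, for every $\mu\in\mathcal M$, every $n\ge1$ and every set $\Theta$ of $K$ thresholds,
$$
\E\,\TV_\Theta(\hat\mu_n,\mu)\le C\sqrt{\frac Kn}\,\log(2n).
$$
\end{Theo}

The bits of a word do not in general form a Markov chain, since the position between the thresholds is hidden. So the theorem does not follow by counting transition probabilities. We reduce it to a statement about a finite particle system. For random elements $U,V$ write
$$
\dep(U,V)=\E\,\TV\big(\Law(U|V),\Law(U)\big).
$$
This is the total variation distance between the joint law and the product of the marginals. It cannot increase when $V$ is replaced by a function of $V$.

\head{A particle system}

There are $m=2n$ {\it lanes} $1,\dots,m$, and {\it gap} $e$ separates lanes $e$ and $e+1$. A deterministic list of $R$ steps is given. Step $r$ leads from time $r-1$ to time $r$, has a gap $e_r\in\{1,\dots,m-1\}$, and is either an {\it exchange} or a {\it reading}. At time $0$, $n$ particles occupy a uniformly chosen set $S_0$ of $n$ lanes, and one of them, chosen uniformly, is tagged. At an exchange the contents of lanes $e_r$ and $e_r+1$ are swapped with probability $1/2$, independently of everything else. At a reading nothing moves, and we record whether the tagged particle is above gap $e_r$. Let $\xi$ be the recorded word, $S_r$ the occupied set at time $r$, and $S=(S_0,\dots,S_R)$.

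\begin{Prop}\label{Pdiscrete}
For every list of steps with at most $K\ge 1$ readings,
$$\dep(\xi,S)\le C\sqrt{K/n}\,\log(2n),$$
where $C$ is universal.
\end{Prop}

The proof is in Appendix A.1. The essential point is that the bound does not depend on the number or the arrangement of the exchanges.

\vspace{3mm}
\noindent{\sc Proof of Theorem \ref{Tmain}:}
Put $\xi=\xi_\Theta(X_1)$ and $\Delta(n)=\dep(\xi,Z)=\E\,\TV_\Theta(\hat\mu_n,\mu)$. Add $n$ further independent curves, and let $Z'$ be the ordered curves of all $2n$. By convexity and the triangle inequality,
\begin{equation}\label{double}
\Delta(n)\le \E\,\TV\big(\Law(\xi|Z,Z'),\Law(\xi|Z')\big)+\Delta(2n).
\end{equation}
By martingale convergence, it is enough to bound the first term with $Z$ replaced by its restriction to a finite set $T$ containing the times of $\Theta$.

Condition on $Z'$ and apply Proposition \ref{Psplice} to the $2n$ curves. For $s_l\in T$, the vector $Z(s_l)$ is a function of the set $\rho_l(\{1,\dots,n\})$. The bit of a threshold $(s_l,\theta)$ is $\I_{\{\rho_l(1)>e\}}$, where $e=\#\{j:Z'_j(s_l)\le\theta\}$. It is constant, and can be discarded, if $e\in\{0,2n\}$.

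Replace each $g_l$, $l\ge1$, by $k$ rounds of exchanges over the contacts of $Z'$ at $s_l$. This produces a particle system of the above type. The law of one round charges the identity and generates $\mathfrak S(s_l)$, so the law of $k$ rounds tends to the uniform one. Since $\dep$ is continuous in the joint law on a finite set, Proposition \ref{Pdiscrete} bounds the first term of (\ref{double}) by $C\sqrt{K/n}\log(2n)$.

Finally, by Jensen's inequality, $\Delta(n)$ is at most the error of the empirical measure, which tends to $0$ for fixed $\Theta$. Iterating (\ref{double}),
$$
\Delta(n)\le C\sqrt{K/n}\sum_{j\ge0}2^{-j/2}\log(2^{j+1}n)\le C\sqrt{K/n}\,\log(2n).
$$
\fin

\subsection{Rates in Wasserstein distance}

Since $\hat\mu_n$ does not depend on $\Theta$, Theorem \ref{Tmain} can be used at all resolutions at once. This gives the next result, proved in Appendix A.2.

\begin{Theo}\label{TW}
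Let $0<\alpha<1$. For every $\mu\in\mathcal M$ and $\kappa>0$,
$$
\E\,W_1(\hat\mu_n,\mu)\le C_\alpha\,\kappa\left(\frac{\log^2(2n)}{n}\right)^{1/d}+4\int_{\{\|x\|_\alpha>\kappa\}}\|x\|_\alpha\,d\mu(x).
$$
\end{Theo}

For the Wiener measure take $\alpha$ close to $1/2$ and $\kappa=\log n$. The error is $O(n^{-1/3+\delta})$ for every $\delta>0$, whereas that of the empirical measure is at least $c(\log n)^{-1/2}$.

\section{Plug-in rules and their optimality}\label{S3}

\subsection{Nonparametric plug-in rules}

Assume that $\mu_0,\mu_1\in\mathcal M$. They need not be equivalent. Let $n_i$ be the number of training curves with label $i$, and $\hat\mu^{(i)}$ their spliced empirical measure. Put $\hat\nu_i=(n_i/n)\hat\mu^{(i)}$, with $\hat\nu_i=0$ if $n_i=0$. The plug-in rule $\hat g_\Theta$ takes the value $1$ on those cells $A$ of $\Theta$ with $\hat\nu_1(A)>\hat\nu_0(A)$. Classifying a curve thus takes two evaluations of (\ref{formula}).

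Let $L^*_\Theta$ be the smallest error among all the functions of $\xi_\Theta(X)$.

\begin{Prop}\label{Poracle}
If $\mu_0,\mu_1\in\mathcal M$ and $\Theta$ has $K$ thresholds, then
$$
\E L(\hat g_\Theta)\le L^*_\Theta+C\sqrt{K/n}\,\log(2n),
$$
where $C$ is universal.
\end{Prop}

\noindent{\sc Proof:}
Let $p_i=\PP\{Y=i\}$ and $\nu_i=p_i\mu_i$. A wrong decision on a cell $A$ costs $|\nu_1(A)-\nu_0(A)|$, which is then at most $\sum_i|\hat\nu_i(A)-\nu_i(A)|$. Hence
$$
L(\hat g_\Theta)-L^*_\Theta\le\sum_{i=0,1}\Big(\Big|\frac{n_i}n-p_i\Big|+\frac{2n_i}{n}\,\TV_\Theta(\hat\mu^{(i)},\mu_i)\Big).
$$
Apply Theorem \ref{Tmain} conditionally on the labels.
\fin

\head{Choice of the thresholds}

For $M,N$ powers of two, let $\Theta_{M,N,n}$ consist of the thresholds
$$
\big(k/N,\ \pm(2^{j/M}-1)\big),\qquad 1\le k\le N,\quad 0\le j\le M\lceil\log_2(n+1)\rceil .
$$
Compute the corresponding plug-in rules, for all $M,N\le n$, from the first half of the sample. Let $\hat g_n$ be the one with fewest errors on the second half.

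For $\alpha,\beta\in(0,1]$ and $\kappa>0$, let $\mathcal P(\alpha,\beta,\kappa)$ be the set of distributions of $(X,Y)$ such that $\mu_0,\mu_1\in\mathcal M$, $\E\|X\|_\alpha^2\le\kappa^2$ and
\begin{equation}\label{H}
|\eta(x)-\eta(z)|\le\big(G(x)+G(z)\big)\|x-z\|^\beta\qquad(x\ne z)
\end{equation}
for some measurable $G:C[0,1]\to[0,\infty]$ with $\E G(X)^2\le\kappa^2$. Condition (\ref{H}) is of the type introduced by Haj\l asz (1996). For constant $G$ it is the usual H\"older condition.

\begin{Theo}\label{Tclass}
\begin{enumerate}[{\bf a)}]
\item If $\mu_0,\mu_1\in\mathcal M$, then $\E L(\hat g_n)\to L^*$.
\item For all $\alpha,\beta,\kappa$ and $n\ge2$,
$$
\sup_{\mathcal P(\alpha,\beta,\kappa)}\big(\E L(\hat g_n)-L^*\big)\le C_{\alpha,\beta,\kappa}\left(\frac{\log^3n}{n}\right)^{\beta/(2\beta+d)} .
$$
\end{enumerate}
\end{Theo}

\noindent{\sc Proof:}
There are at most $(1+\log_2n)^2$ candidates. By Hoeffding's inequality the selection costs at most $C\sqrt{\log n/n}$ in expectation. So Proposition \ref{Poracle} gives, for each candidate $\Theta=\Theta_{M,N,n}$,
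\begin{equation}\label{oracle}
\E L(\hat g_n)-L^*\le L^*_\Theta-L^*+C\sqrt{MN\log^3n/n}.
\end{equation}
Moreover $L^*_\Theta-L^*\le\E|\eta(X)-\E(\eta(X)|\xi_\Theta(X))|$, because $\min(y,1-y)$ is 1-Lipschitz.

{\bf a)} The sets $\Theta_{M,N,n}$ increase in each index, and together they generate the Borel $\sigma$-algebra of $C[0,1]$. Let $n\to\infty$ in (\ref{oracle}), then $M=N\to\infty$, and use martingale convergence.

{\bf b)} Let $N$ be the least power of two with $N\ge M^{1/\alpha}$. If $\|x\|<n$ and $z$ lies in the cell of $x$, then $|x-z|\le(1+\|x\|)/M$ at the times $k/N$. Therefore
$$
\|x-z\|\le\big(1+2\|x\|_\alpha+\|z\|_\alpha\big)/M .
$$
Let $X'$ be a conditionally independent copy of $X$ given $\xi_\Theta(X)$. By (\ref{H}) and the Cauchy--Schwarz inequality,
$$
L^*_\Theta-L^*\le\E|\eta(X)-\eta(X')|\le2\kappa(1+3\kappa)M^{-\beta}+\kappa^2/n^2 .
$$
Since $MN\le2M^d$, it remains to take $M$ of order $(n/\log^3n)^{1/(2\beta+d)}$ in (\ref{oracle}). This choice satisfies $M,N\le n$ for large $n$.
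\fin

\head{The triangular Gaussian family}

In the setting of Ba\'{\i}llo {\it et al.} (2010, Th.~2), $\log(d\mu_0/d\mu_1)$ is a continuous polynomial of degree at most two on $C[0,1]$. So (\ref{H}) holds with $\beta=1$ and $G(x)=C(1+\|x\|)$, and any $\alpha<1/2$ is allowed. The excess risk of $\hat g_n$ is then $O(n^{-1/5+\delta})$ for every $\delta>0$, whether the starting point is random or not. This improves on the rates $n^{-1/6}$ and $n^{-1/10}$, although the rule makes no use of Gaussianity.

The rate is unchanged if all the curves undergo an unknown distortion $f(t,x(t))$, where $f$ is increasing and uniformly bi-Lipschitz in $x$, and uniformly $1/2$-H\"older in $t$. Rules designed for a correctly specified smooth model, such as that of Meng and Rei\ss\ (2026), can of course be faster within that model.

\subsection{Lower bounds. The role of the strong Markov property}

Theorems \ref{Tmain}, \ref{TW} and \ref{Tclass} are all optimal up to logarithms. In the next statement, proved in Appendix A.2, the infima run over all estimators or classifiers based on $n$ observations.

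\begin{Theo}\label{Tlower}
The following hold for large $n$, with $c>0$ depending at most on $\alpha,\beta,\kappa$.
\begin{enumerate}[{\bf a)}]
\item For each $K\le n$ there is a set $\Theta$ of $K$ thresholds with
$$\inf_{\tilde\mu}\sup_{\mu\in\mathcal M}\E\,\TV_\Theta(\tilde\mu,\mu)\ge c\sqrt{K/n}.$$
\item Over the laws $\mu\in\mathcal M$ carried by $\{\|x\|_\alpha\le\kappa\}$,
$$\inf_{\tilde\mu}\sup_\mu\E\,W_1(\tilde\mu,\mu)\ge c\,n^{-1/d}.$$
\item $\displaystyle\inf_{g_n}\sup_{\mathcal P(\alpha,\beta,\kappa)}\big(\E L(g_n)-L^*\big)\ge c\,n^{-\beta/(2\beta+d)}$.
\item Suppose that, in the definition of $\mathcal P(\alpha,\beta,\kappa)$, the laws $\mu_i$ are only required to be Markov: past and future are conditionally independent given $X(t)$, for each fixed $t$. Then the minimax excess risk is at least $c(\log n)^{-\alpha\beta}$.
\end{enumerate}
\end{Theo}

The proof of d) also gives a logarithmic lower bound for strong Markov curves with values in $\mathbb R^2$. So the one-dimensional state space is needed as well.

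We have not determined the exact logarithmic factors, nor whether c) persists when $G$ is required to be constant. Also, formula (\ref{formula}) uses the meetings of the complete curves, and the effect of observing them on a grid is not studied here.

\section{Appendix}

\noindent{\bf A.1 Proof of Proposition \ref{Pdiscrete}}

\vspace{2mm}
All constants in this part are universal. For each exchange $r$, let $F_r$ and $B_r$ be random maps of $\{1,\dots,m\}$. Each of them sends both $e_r$ and $e_r+1$ to one of these two lanes, chosen by a fair coin, and fixes the other lanes. All the coins are independent. For a reading, $F_r$ and $B_r$ are the identity.

Through each {\it point} $(r,x)$, with $0\le r\le R$ and $1\le x\le m$, there passes a path $x_0,\dots,x_R$ given by
$$
x_r=x,\qquad x_k=F_k(x_{k-1})\ \ (k>r),\qquad x_{k-1}=B_k(x_k)\ \ (k\le r).
$$
Its two halves are the {\it forward} and the {\it backward path} from $(r,x)$. Each has the transition probabilities of a single particle, and these are symmetric. The {\it word} of the point consists of the bits $\I_{\{x_k>e_k\}}$ at the readings $k$. Those with $k\le r$ form its {\it past word} and the others its {\it future word}.

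Let $\mathcal N$ be the number of different words among all the points. Proposition \ref{Pdiscrete} follows at once from the next two lemmas.

\begin{Lemm}\label{L1}
$\dep(\xi,S)\le3\sqrt{\E\mathcal N/n}$.
\end{Lemm}

\begin{Lemm}\label{L2}
$\E\mathcal N\le CK\log^2m$.
\end{Lemm}

\noindent{\sc Proof of Lemma \ref{L1}:}
Fix a word $\gamma$ with $p_\gamma=\PP\{\xi=\gamma\}>0$. Let $q_\gamma$ be the probability that $\gamma$ is the word of some point, so that $\sum_\gamma q_\gamma\le\E\mathcal N$. We show that
\begin{equation}\label{goal}
\E\big(p_\gamma-\PP\{\xi=\gamma|S\}\big)_+\le3\sqrt{p_\gamma q_\gamma/n}.
\end{equation}
The lemma then follows by summing over $\gamma$ and using the Cauchy--Schwarz inequality.

\head{Step 1. A martingale}

Let $b_r(x)$ be the probability that the future word of $(r,x)$ agrees with $\gamma$. For $x\in S_r$, let $a_r(x)$ be the conditional probability, given $S$, that the particle at $(r,x)$ has agreed with $\gamma$ at all readings so far. The sequence $S$ reveals the outcome of an exchange when exactly one of the two lanes is occupied. The other outcomes remain independent and fair. Thus $a_0=1$, a lone particle carries its value of $a$ through an exchange, and two particles average their values. In particular $a_r$ is measurable with respect to $\mathcal F_r=\sigma(S_0,\dots,S_r)$.

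For a concave $\Psi$ with $\Psi(0)=0$ put
$$
V_r(\Psi)=\frac1n\sum_{x\in S_r}a_r(x)\,\Psi(b_r(x)),\qquad M_r=\frac1n\sum_{x\in S_r}a_r(x)\,b_r(x).
$$
An exchange of two empty lanes changes neither quantity. There are three other kinds of step.
\begin{enumerate}[(i)]
\item At a reading, $a_r=a_{r-1}\I_U$ and $b_{r-1}=b_r\I_U$, where $U$ is the set of lanes allowed by $\gamma$. So $V(\Psi)$ and $M$ do not change.
\item At an exchange of two occupied lanes, $b_{r-1}$ equals on both the mean of the two values of $b_r$. So $M$ does not change and, by concavity, $V(\Psi)$ does not increase.
\item At an exchange with one particle, its pair of values $(a,b)$ becomes $(a,b\pm\delta)$ with equal probabilities, where $0\le\delta\le b$. So $M_r-M_{r-1}=\pm a\delta/n$.
\end{enumerate}
Hence $M$ is a nonnegative martingale with mean $p_\gamma$, and $M_R=\PP\{\xi=\gamma|S\}$. The initial value $M_0$ is the mean of a sample without replacement from the numbers $b_0(x)$. These have mean $p_\gamma$ and are at most $q_\gamma$. Therefore
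\begin{equation}\label{var0}
\mbox{Var}(M_0)\le p_\gamma q_\gamma/n .
\end{equation}

\head{Step 2. Its variance}

For $0\le y\le1$ define, with $\max\emptyset=0$,
$$
a_r^*(y)=\max\{a_k(x): k\le r,\ x\in S_k,\ b_k(x)\ge y\},
$$
$$
\mathcal A_r=\int_0^1a^*_r(y)\,dy,\qquad \Psi_r(b)=\int_0^1\min(b,y)\,a_r^*(y)\,dy ,
$$
and $\mathcal A_{-1}=0$, $\Psi_{-1}=0$. Each $\Psi_r$ is concave and $\mathcal F_r$-measurable. Since $a_r^*$ increases with $r$,
\begin{equation}\label{incr}
V_r(\Psi_r)-V_r(\Psi_{r-1})\le M_r(\mathcal A_r-\mathcal A_{r-1}).
\end{equation}
In case (iii) we have $a^*_{r-1}(y)\ge a$ for $y\le b$, whence
$$
\Psi_{r-1}(b)-\frac{\Psi_{r-1}(b+\delta)+\Psi_{r-1}(b-\delta)}2=\frac12\int_0^1(\delta-|y-b|)_+\,a^*_{r-1}(y)\,dy\ge\frac{a\delta^2}4 .
$$
So, at every step,
$$
\frac n4\,\E\big((M_r-M_{r-1})^2\,\big|\,\mathcal F_{r-1}\big)\le V_{r-1}(\Psi_{r-1})-\E\big(V_r(\Psi_{r-1})\,\big|\,\mathcal F_{r-1}\big).
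$$
Let $\tau=\min\{r:M_r\ge2p_\gamma\}\wedge R$. Sum over $1\le r\le\tau$, drop the final term $-V_\tau(\Psi_{\tau-1})\le0$, and use (\ref{incr}). This gives
\begin{equation}\label{var1}
\frac n4\,\E(M_\tau-M_0)^2\le\E\sum_{r<\tau}M_r(\mathcal A_r-\mathcal A_{r-1})\le2p_\gamma\,\E\mathcal A_R .
\end{equation}

\head{Step 3. The inequality $\E\mathcal A_R\le q_\gamma$}

We couple the maps $B_r$ with the particles. If exactly one lane of exchange $r$ is occupied, let $B_r$ send both lanes to the one occupied at time $r-1$. Otherwise use a new coin. Since $S_0$ is uniform, $S_R$ is independent of the outcomes of the exchanges. Also, $S_r$ is determined by $S_R$ and the outcomes after step $r$. So each $B_r$ is a fair choice given the later ones, and the maps have the required joint law.

Given $S$, the backward path from an occupied point has the same law as the past of the particle there. Let $\mathcal V$ be the set of points whose past word agrees with $\gamma$, and let $b^*=\max_{(r,x)\in\mathcal V}b_r(x)$. If $x\in S_r$ and $b_r(x)\ge y$, then
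$$
a_r(x)=\PP\{(r,x)\in\mathcal V\,|\,S\}\le\PP\{b^*\ge y\,|\,S\}.
$$
Taking the maximum and integrating, $\E\mathcal A_R\le\E b^*$. Given the maps $B_r$, a point of $\mathcal V$ attaining $b^*$ has word $\gamma$ with probability $b^*$, because the maps $F_r$ are independent of them. Thus $\E b^*\le q_\gamma$.

Now (\ref{var0}) and (\ref{var1}) give $\E(M_\tau-p_\gamma)^2\le9p_\gamma q_\gamma/n$. Finally $(p_\gamma-M_R)_+\le|M_\tau-p_\gamma|$, since the right-hand side is at least $p_\gamma$ when $\tau<R$. This proves (\ref{goal}).
\fin

\noindent{\sc Proof of Lemma \ref{L2}:}
We cover the points by about $K\log m$ nearly rectangular regions, each of which fixes the past word. We do the same for the future word, and then count how the two families meet.

\head{Step 1. Stages}

Define partitions $\mathcal I_r$ of the lanes into intervals. The partition $\mathcal I_0$ has one element. At a reading, the partition is cut at gap $e_r$. At an exchange, each interval $I$ is replaced by $B_r^{-1}(I)$, and deleted if this is empty. All the lanes in an element of $\mathcal I_r$ have the same past word at time $r$. An exchange changes $I$ only if $e_r$ is one of its two boundary gaps. That boundary then shifts by $\pm1$ with equal probabilities, and we call this a {\it move} of $I$.

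We divide the history of these intervals into {\it past stages}. A stage $A$ begins at a time $s_A$ with an interval $I_{s_A}\in\mathcal I_{s_A}$, whose size $w_A$ is the {\it width} of the stage. Its {\it core} $D_A$ is obtained by removing $\lfloor w_A/3\rfloor$ lanes from each end. Its {\it hull} $H_A$ is obtained by adding that many at each end, within $\{1,\dots,m\}$. Thus
$$
|D_A|\ge w_A/3,\qquad |H_A|\le5w_A/3 .
$$
The stage survives step $r$, with $I_r=B_r^{-1}(I_{r-1})$, provided that $D_A\subset I_r\subset H_A$ and step $r$ is not a reading between two lanes of $H_A$. Otherwise it ends, and a new stage begins at time $r$ with each of the (at most two) intervals arising from $I_{r-1}$. The first stage begins at time $0$. Let $T_A=[s_A,t_A]$ be the set of times at which $A$ is alive. Each element of $\mathcal I_r$ belongs to exactly one stage alive at time $r$.

The cores of the stages alive at a given time are disjoint. Considering separately the widths in each range $[2^j,2^{j+1})$, we get, for any time $r$ and lane $x$,
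\begin{equation}\label{pack}
\#\{A:\ r\in T_A,\ \mbox{dist}(x,H_A)\le9w_A\}\le C\log m .
\end{equation}

Reversing time and using the maps $F_r$, we define in the same way partitions $\mathcal J_r$ and {\it future stages} $A'$, with intervals $J_r$. All statements about past stages have a counterpart for these.

\head{Step 2. The expected number of stages is at most $CK\log m$}

By (\ref{pack}), the readings end at most $CK\log m$ stages. If an exchange ends $A$, one of its boundaries has been displaced by more than $w_A/3$. The sum of the squares of the two displacements, minus the number of moves, is a martingale. So, given the history up to $s_A$, the probability that an exchange ends $A$ is at most $9/w_A^2$ times the expected number of its moves, the last one included. Before each move the interval has a size $k\le5w_A/3$, so that $9/w_A^2\le50/(k(k+1))$. Hence the expected number of stages ended by exchanges is at most
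\begin{equation}\label{moves}
50\,\E\sum_{\rm moves}\frac1{k(k+1)} .
\end{equation}

Let $h(k)=\sum_{i=1}^k1/i$, and consider $\sum_{I\in\mathcal I_r}h(|I|)\ge0$. This sum starts at $h(m)$, and a reading raises it by at most $h(m)$. A move of an interval of size $k$ changes it on average by $-1/(2k(k+1))$. So (\ref{moves}) is at most $100(K+1)h(m)$. As each ending starts at most two stages, the claim follows.

\head{Step 3. A pair of stages determines the word}

Each point $(r,x)$ lies in one past stage $A$ and one future stage $A'$, in the sense that $x\in I_r\cap J_r$. We then say that $A$ and $A'$ {\it meet}. Fix a lane $y\in H_A\cap H_{A'}$, depending only on the pair.

The backward path from $(r,x)$ stays in $H_A$ down to time $s_A$, when it lies in the initial interval of $A$. No reading separates the lanes of $H_A$ in between. The same holds for the forward path and $A'$, up to the time $t'$ at which $A'$ begins. So the word of $(r,x)$ consists of the past word of $I_{s_A}$, the readings of the fixed lane $y$ at the steps in $(s_A,t']$, and the future word of $J_{t'}$. It depends only on $(A,A')$.

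By symmetry it suffices to count the words of the meeting pairs with $w_A\le w_{A'}$. Say that $A'$ {\it covers} $A$ if $H_A\subset J_r$ for some $r\in T_A\cap T_{A'}$.

\head{Step 4. Pairs in which $A'$ does not cover $A$}

Suppose first that $T_{A'}\not\subset T_A$. Then $A'$ is alive at time $s_A$ or at time $t_A$, and its hull is within distance $|H_A|\le2w_{A'}$ of the lowest lane of $H_A$. By (\ref{pack}), each $A$ is in at most $C\log m$ such pairs.

Suppose next that $T_{A'}\subset T_A$. The set $U=\bigcup_{r\in T_{A'}}J_r$ is an interval which intersects $H_A$. If $H_A\not\subset U$, then $H_A$ contains an end of $U$. If $H_A\subset U$, we claim that $H_A\supset D_{A'}$. Indeed, if $\min H_A>\min D_{A'}$, then any $J_r$ containing $\max H_A$ would contain $H_A$, and $A'$ would cover $A$. The other end is treated alike. It follows that
$$
|U|\le5|D_{A'}|\le5|H_A|\le9w_A .
$$
In both cases $H_A$ is within distance $9w_A$ of an end of $U$, and $A$ is alive when $A'$ begins. By (\ref{pack}), each $A'$ is in at most $C\log m$ such pairs.

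By Step 2, the expected number of pairs of these two kinds is at most $CK\log^2m$.

\head{Step 5. Pairs in which $A'$ covers $A$}

Let $\mathcal G_s=\sigma(F_k,B_k:k\le s)$. We show that, given the history up to its beginning, a past stage $A$ produces on average at most 20 words in this way. Write $H=H_A$ and $D=D_A$.

Call $r\in T_A$ {\it covered} if $H$ lies in one element of $\mathcal J_r$. Then all the points of $\{r\}\times I_r$ have the same word $\gamma_r$, and these are the words to be counted. Say that $[r,r']$ is a {\it flush} if every forward path from $\{r\}\times H$ leaves $H$ at some time not later than $r'$. An interval containing a flush is again a flush.

Suppose that $r<r'$ are covered and $[r,r']$ is not a flush. Then some forward path stays in $H$ from $r$ to $r'$. Its bits in $(r,r']$ are those common to all the lanes of $H$, and its later bits are the future word of $H$ at time $r'$. Hence $\gamma_r=\gamma_{r'}$.

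Put $\tau_0=s_A$, and let $\tau_{i+1}$ be the first $t$ such that $[\tau_i,t]$ is a flush, or $\infty$ if there is none. By the above, the number of different words $\gamma_r$ is at most
\begin{equation}\label{flushes}
\#\{i\ge0:\tau_i\le t_A\}.
\end{equation}

Condition on $\mathcal G_s$, on the event $\{\tau_i=s\le t_A\}$. For $s\le t\le R$, let $\sigma(s,t)$ be the expected number of lanes $x\in H$ such that the forward path from $(s,x)$ stays in $H$ up to time $t$. The transition probabilities are symmetric. So $\sigma(s,t)$ is also the expected number of $x\in H$ such that the backward path from $(t,x)$ stays in $H$ down to time $s$. If $t_A\ge t$, all $x\in D$ have the latter property. If $\tau_{i+1}\le t$, no $x$ has the former. Therefore, conditionally,
\begin{equation}\label{key}
\PP\{t_A\ge t\}\le\frac{\sigma(s,t)}{|D|}\le\frac{|H|}{|D|}\,\PP\{\tau_{i+1}>t\}\le5\,\PP\{\tau_{i+1}>t\}.
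\end{equation}
Let $t^*$ be the first $t\in[s,R]$ with $\PP\{\tau_{i+1}>t\}\le1/10$, or $R+1$ if there is none. Then $\PP\{\tau_{i+1}\ge t^*\}>1/10$, and $\PP\{t_A<t^*\}\ge1/2$ by (\ref{key}). These two events are conditionally independent, since the first depends on the later maps $F_k$ and the second on the later maps $B_k$. So $\PP\{\tau_{i+1}>t_A\}\ge1/20$, and the mean of (\ref{flushes}) is at most 20.

Summing over the possible beginnings of a stage and using Step 2, covering pairs give on average at most $CK\log m$ words. Together with Step 4, this proves the lemma.
\fin

\noindent{\bf A.2 Proofs of Theorems \ref{TW} and \ref{Tlower}}

\vspace{2mm}
\noindent{\sc Proof of Theorem \ref{TW}:}
We use the chaining argument of Dudley (1969). Let $\mathcal B=\{\|x\|_\alpha\le\kappa\}$. For $j\ge0$, let $\Theta_j$ have as times the multiples of $2^{-\lceil j/\alpha\rceil}$ in $[0,1]$, and as levels the multiples of $\kappa2^{-j}$ in $[-\kappa,\kappa]$. These sets are nested and have at most $C2^{jd}$ elements. Two curves of $\mathcal B$ in the same cell of $\Theta_j$ are within distance $3\kappa2^{-j}$.

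Let $f$ be 1-Lipschitz with $f(0)=0$, and put $f_{-1}=0$. On a cell of $\Theta_j$ that intersects $\mathcal B$, let $f_j$ be the value of $f$ at a fixed curve of the intersection. On the other cells let $f_j=f_{j-1}$. Then $f_j-f_{j-1}$ is constant on the cells of $\Theta_j$ and bounded by $6\kappa2^{-j}$. Since $|f_J|\le\kappa$, we also have
$$
|f(x)-f_J(x)|\le3\kappa2^{-J}+2\|x\|_\alpha\I_{\{x\notin\mathcal B\}}.
$$
By Kantorovich duality, $\E\hat\mu_n=\mu$ and Theorem \ref{Tmain},
$$
\E\,W_1(\hat\mu_n,\mu)\le C\kappa\,\frac{\log(2n)}{\sqrt n}\sum_{j=0}^J2^{j(d/2-1)}+6\kappa2^{-J}+4\int_{\mathcal B^c}\|x\|_\alpha\,d\mu .
$$
As $d>2$, the sum is of the order of its last term. Take the least $J\ge0$ with $2^{Jd}\ge n/\log^2(2n)$.
\fin

\noindent{\sc Proof of Theorem \ref{Tlower}:}
Let $M,N$ be positive integers with $MN\le n$. Let $\phi_k$ be the tent function of height one on $[(k-1)/N,k/N]$, and $\epsilon=\kappa/(6M)$. Consider the curves
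$$
x_{j,\omega}=\epsilon\Big(3j+\sum_{k=1}^N\omega_k\phi_k\Big),\qquad1\le j\le M,\quad\omega\in\{-1,1\}^N .
$$
They are $2\epsilon$-separated, and $\|x_{j,\omega}\|_\alpha\le\kappa$ if $N\le M^{1/\alpha}$. For $a\in[-1,1]^{M\times N}$, let $\lambda_a$ be the law of $x_{j,\omega}$ when $j$ is uniform and, given $j$, the $\omega_k$ are independent with means $a_{jk}$. Curves with different $j$ never meet, so $\lambda_a$ is Markov. As its support is finite, every stopping time takes finitely many values almost surely. Hence $\lambda_a\in\mathcal M$.

Let $\delta=c_1\sqrt{M/n}$ with $c_1=1/196$, so that $N\delta^2\le1$. Take equal class probabilities, $\mu_0=\lambda_0$ and $\mu_1=\lambda_{\delta s}$, where the $s_{jk}$ are independent random signs. If all $|a_{jk}|\le\delta$, then
\begin{equation}\label{chi}
4\,\TV(\lambda_a,\lambda_0)^2\le\chi^2(\lambda_a,\lambda_0)=\frac1M\sum_j\Big(\prod_k(1+a_{jk}^2)-1\Big)\le\frac2M\sum_{j,k}a_{jk}^2 .
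\end{equation}

For a bound in the other direction put $u=N^{-1/2}$. The function $\sin(u\sum_ks_{jk}\omega_k)$ has mean $0$ under $\lambda_0$ and mean $\mbox{Im}(\cos u+i\delta\sin u)^N$ under $\lambda_{\delta s}$. This power has modulus at least $1/2$, and its argument lies in $[\delta\sqrt N,\pi/2]$. So $\TV(\lambda_{\delta s},\lambda_0)\ge\delta\sqrt N/7$, that is,
$$
L^*\le\tfrac12\big(1-\delta\sqrt N/7\big).
$$

Suppose the data contain at most $n$ curves from $\mu_1$. Given the data, the signs are independent, with means $\bar s_{jk}$. Here $\E|\bar s_{jk}|$ is the total variation distance between the laws of the data under $s_{jk}=1$ and $s_{jk}=-1$. Their Kullback--Leibler divergence is at most $3n\delta^2/M$, so Pinsker's inequality gives $\E\bar s_{jk}^2\le\E|\bar s_{jk}|\le2c_1$. The posterior mean of $\mu_1$ is $\lambda_{\delta\bar s}$, and (\ref{chi}) yields
$$
\E\,\TV(\lambda_{\delta\bar s},\lambda_0)\le\delta\sqrt{Nc_1}=\delta\sqrt N/14 .
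$$
Every classifier thus has average error at least $\frac12(1-\delta\sqrt N/14)$. Averaging over $s$, we obtain
\begin{equation}\label{low}
\E\big(L(g_n)-L^*\big)\ge\delta\sqrt N/28=c\sqrt{MN/n}.
\end{equation}
Let $\tilde\mu$ be an estimator of $\mu_1$ carried by the curves $x_{j,\omega}$. Comparing it with the known $\mu_0$ gives a classifier with excess risk at most $\TV(\tilde\mu,\mu_1)$. So the lower bound in (\ref{low}) also holds for $\E\,\TV(\tilde\mu,\mu_1)$.

{\bf a)} Take $M=1$, $N=K$ and the thresholds $((k-\frac12)/N,3\epsilon)$. Their word is equivalent to $\omega$.

{\bf b)} Take $M=\lfloor n^{1/d}\rfloor$ and $N=\lfloor M^{1/\alpha}\rfloor$. Projecting an estimator onto the nearest $x_{j,\omega}$ at most doubles its $W_1$ error. After projection, $W_1\ge2\epsilon\,\TV$.

{\bf c)} Take $M=\lfloor c_2n^{1/(2\beta+d)}\rfloor$ and $N=\lfloor M^{1/\alpha}\rfloor$. Condition (\ref{H}) holds with $G=|\eta-\frac12|/(2\epsilon)^\beta$ on the support and $G=\infty$ elsewhere. Since $|\eta-\frac12|\le|d\mu_1/d\mu_0-1|/2$ and $|\eta-\frac12|\,dP_X/d\mu_0=|d\mu_1/d\mu_0-1|/4$, where $P_X$ is the law of $X$, (\ref{chi}) gives
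$$
\E G(X)^2\le N\delta^2(2\epsilon)^{-2\beta}\le CM^{2\beta+d}/n .
$$
This is at most $\kappa^2$ if $c_2$ is small. Now (\ref{low}) is the claim.

{\bf d)} Let $N=\lceil\log_2(2n)\rceil$, $c_3=\min(\kappa/4,1/2)$ and $\epsilon=c_3N^{-\alpha}$. To the vectors $\omega\in\{-1,1\}^N$ assign self-similar Cantor subsets of $[0,1]$ with pairwise different dimensions. Let $\pi_\omega$ be their normalized Hausdorff measures. Each $\pi_\omega$ vanishes on sets of smaller dimension, so arbitrary translates of two different $\pi_\omega$ are mutually singular. Draw $\omega$ uniformly, draw $U$ from $\pi_\omega$, and put
$$
X=\epsilon\Big(U+\sum_k\omega_k\phi_k\Big),\qquad\PP\{Y=1\,|\,\omega,U\}=\tfrac12+c_3\epsilon^\beta s_\omega ,
$$
with independent random signs $s_\omega$.

For each fixed $t$, the value $X(t)$ almost surely determines $\omega$, and hence the whole curve. So both populations are Markov. Also $\|X\|_\alpha\le\kappa$. Curves with different $\omega$ are $\epsilon$-separated, so (\ref{H}) holds with $G=c_3$ on the support. With probability at least $1/2$ the vector $\omega$ of a new curve does not occur in the sample, and its sign is then independent of the data. The average excess risk is therefore at least $c_3\epsilon^\beta/2\ge c(\log n)^{-\alpha\beta}$.

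For curves in $\mathbb R^2$, omit $U$ and add a small constant second coordinate, different for each $\omega$. There are then finitely many curves and they never meet, so both populations are strong Markov and the same bound applies.
\fin

\noindent{\bf \large References}

\begin{list}{}{\itemsep=-1mm \leftmargin=5mm \itemindent=-5mm}
\item Arratia, R. (1979). {\em Coalescing Brownian Motions on the Line}. Ph.D. thesis, University of Wisconsin, Madison.
\item Backhoff, J., Bartl, D., Beiglb\"ock, M. and Wiesel, J. (2022). Estimating processes in adapted Wasserstein distance. {\em Ann. Appl. Probab.} {\bf 32}, 529--550.
\item Ba\'{\i}llo, A., Cuesta-Albertos, J.A. and Cuevas, A. (2010). Supervised classification for a family of Gaussian functional models. arXiv:1004.5031.
\item Bartl, D. and Eckstein, S. (2025). Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.
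\item Boubel, C. and Juillet, N. (2022). The Markov-quantile process attached to a family of marginals. {\em J. \'Ec. polytech. Math.} {\bf 9}, 1--62.
\item Cheikhi, D. and Russo, D. (2023). On the statistical benefits of temporal difference learning. arXiv:2301.13289.
\item Delaigle, A. and Hall, P. (2016). Approximating fragmented functional data by segments of Markov chains. {\em Biometrika} {\bf 103}, 779--799.
\item Denis, C., Dion-Blanc, C., Ella-Mintsa, E. and Tran, V.C. (2024). Nonparametric plug-in classifier for multiclass classification of S.D.E. paths. {\em Scand. J. Statist.} {\bf 51}, 1103--1160.
\item Dereich, S., Fehringer, F., Matoussi, A. and Scheutzow, M. (2003). On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. {\em J. Theoret. Probab.} {\bf 16}, 249--265.
\item Dudley, R.M. (1969). The speed of mean Glivenko--Cantelli convergence. {\em Ann. Math. Statist.} {\bf 40}, 40--50.
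\item Ella-Mintsa, E.M. (2026). Minimax convergence rates of a binary plug-in type classification procedure for time-homogeneous SDE paths under low-noise conditions. arXiv:2603.00827.
\item Gadat, S., Gerchinovitz, S. and Marteau, C. (2020). Optimal functional supervised classification with separation condition. {\em Bernoulli} {\bf 26}, 1797--1831.
\item Gr\"unew\"alder, S. and Obermayer, K. (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. {\em Mach. Learn.} {\bf 83}, 289--330.
\item Haj\l asz, P. (1996). Sobolev spaces on an arbitrary metric space. {\em Potential Anal.} {\bf 5}, 403--415.
\item Karlin, S. and McGregor, J. (1959). Coincidence probabilities. {\em Pacific J. Math.} {\bf 9}, 1141--1164.
\item Liggett, T.M. (1985). {\em Interacting Particle Systems}. Springer.
\item Meister, A. (2016). Optimal classification and nonparametric regression for functional data. {\em Bernoulli} {\bf 22}, 1729--1744.
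\item Meng, S. and Rei\ss, M. (2026). Fast rates for the classification of Ornstein--Uhlenbeck paths. arXiv:2610.39726.
\item Naepels, U. and Panaretos, V.M. (2026). Inference for functional data under Markov constraints. arXiv:2604.18229.
\item Pitcho, J. (2026). On the existence of Markovian measures on continuous paths. arXiv:2605.29036.
\item Revuz, D. and Yor, M. (1999). {\em Continuous Martingales and Brownian Motion}. Third edition. Springer.
\item Zhao, Y., Fan, J. and Liu, Y. (2026). Plug-in classification of drift functions in diffusion processes using neural networks. arXiv:2602.02791.
\end{list}

\end{document}
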